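# FILTERING WITHOUT A TEACHER: A FACTOR OF ORDER 1/p IN GEOMETRIC MEAN PREDICTION ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gauss Markov signal is observed in Gaussian noise. Each observation contains the signal with a known probability $p$, independently of the others, and otherwise contains noise alone. If a teacher says which observations contain the signal, the Kalman filter is optimal. Without a teacher, the optimal filter carries exponentially many hypotheses.

We construct a filter that needs no teacher, has the cost of a Kalman filter up to a constant factor and some scalar function evaluations, and has error at most $K/p$ times the supervised error. The error is the one-step prediction error of the signal, averaged over time through $\log(1+\text{error}^2)$. For vector signals it is measured along axes announced by the filter. The constant $K$ is absolute: it does not depend on the dimensions, the horizon or the signal to noise ratio. The system may be time varying and unstable, but its coefficients are fixed in advance.

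No filter can guarantee a factor below $1/p$. If the multiplier of the signal can take two or more nonzero values, no finite factor is possible. The probabilistic teacher of Agrawala has no finite factor when $p\le 1/2$.

# CHAPTER I. INTRODUCTION

An unsupervised estimation problem becomes easy once its observations are labelled. Agrawala [1] proposed drawing each label at random from its current conditional distribution and then treating it as correct. He argued that this costs only a factor of two in mean square error, relative to learning with a teacher. He also applied the scheme to a Gauss Markov sequence with multiplicative observation noise, and found about the same factor in simulations with $p=1/2$.

Behind that proposal lies a general question. *Can a filter with the cost of the supervised one stay within a constant factor of its error, whatever the system?*

We answer this question for the error measure of Section I.2. The answer is yes exactly when the multiplier has at most one nonzero value. Chapter II gives the filter and proves its guarantee. Chapter III proves the converse and examines two earlier filters.

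## I.1. Problem Formulation

We use the vector form of Problem D of [1]. For $k=1,\dots,n$ let

$$x_{k+1}=\Phi_kx_k+w_k,\qquad s_k=G_kx_k,\qquad z_k=H_ks_k+\xi_k. \tag{1.1}$$

The state $x_k$ lies in $\mathbb R^d$. The signal $s_k$ and the observation $z_k$ lie in $\mathbb R^m$. We assume the following.

**(A1)** The matrices $\Phi_k,G_k$ are known and nonrandom. The vectors $x_1,w_1,w_2,\dots$ are Gaussian, with arbitrary known means and covariances.

**(A2)** Each $\xi_k$ is $N(0,I)$. Any known nonsingular noise covariance can be reduced to this case.

**(A3)** The scalar labels $H_k$ have a common known law. All of $x_1,w_k,\xi_k,H_k$ are independent.

Unless stated otherwise, $H_k=1$ with probability $p\in(0,1]$ and $H_k=0$ otherwise. This is the model of uncertain observations of Nahi [2]. It also describes packet losses that the receiver cannot detect.

## I.2. Definition of the Error Measure

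From $z_1,\dots,z_{k-1}$, and possibly independent random numbers, a filter announces a prediction $\hat s_k$ and orthonormal axes $u_{k,1},\dots,u_{k,m}$. Its errors are

$$e_{k,i}=u_{k,i}\cdot(s_k-\hat s_k).$$

The axes play no part when $m=1$. For an array of nonnegative random variables put

$$\langle X\rangle=\exp\Big(\frac1{nm}\sum_{k,i}E\log(1+X_{k,i})\Big)-1 .$$

The **error level** of the filter is $\mathcal E=\langle e^2\rangle$. For errors small relative to the noise, it is the mean square error to first order. For large errors it behaves as the geometric mean of their squares, so a constant factor in $\mathcal E$ is a fixed loss in decibels.

Let $N_k$ be the conditional covariance of $s_k$ given the earlier observations *and labels*. The **supervised error level** $\mathcal E^*$ is $\langle\cdot\rangle$ applied to the eigenvalues of the $N_k$. Thus

$$nm\log(1+\mathcal E^*)=J,\qquad J=\sum_kE\log\det(I+N_k). \tag{1.2}$$

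Up to a factor of four, this is the best level attainable with a teacher.

**Lemma 1.**

(a) $\langle aX\rangle\le a\langle X\rangle$ for $a\ge1$.

(b) Every filter, even one given the earlier labels, satisfies

$$\sum_iE\log(1+e_{k,i}^2)\ge E\log\det(I+N_k/4),$$

and hence $\mathcal E\ge\mathcal E^*/4$.

(c) The supervised Kalman filter, with the eigenvectors of $N_k$ as axes, has $\mathcal E\le\mathcal E^*$.

*Proof.* Part (a) is Jensen's inequality for the concave function $u\mapsto\log(1+a(e^u-1))$. Part (c) is Jensen's inequality for the logarithm.

For (b), condition on the earlier observations, labels and random numbers. Then $e_{k,i}$ is Gaussian with variance $v=u_{k,i}^TN_ku_{k,i}$, and $E\log(1+e_{k,i}^2)$ is least when its mean is zero. A standard normal $\zeta$ has $\exp(E\log\zeta^2)>1/4$. Convexity of $\log(1+e^u)$ therefore gives $E\log(1+v\zeta^2)\ge\log(1+v/4)$. Now use Hadamard's inequality, and then (a). ∎

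## I.3. Earlier Schemes

Nahi [2] found the best linear filter. It treats the fluctuation of $H_ks_k$ as additional noise, which becomes large when the signal is strong.

Banks of Kalman filters with randomly drawn labels [3] approach the optimal filter as the bank grows. Zhang, You and Xie [4] give such a bank and two cheaper approximations for undetected losses. They assess the cheaper filters by simulation.

Sinopoli et al. [5] analyse the supervised filter. Chen, Koehler, Moitra and Yau [6] compete with the supervised filter under the harder model of adversarially corrupted observations. Their bounds require assumptions on the dynamics and depend on the system. We know of no earlier comparison with the teacher that is uniform over all systems (1.1).

Several ingredients of our scheme are borrowed. Fractional labels appear in quasi-Bayes learning [7]. Removing the bias of an estimating equation by a Gaussian identity is the corrected score method [8]. Following the log density of a Gaussian belief is a standard argument in online learning [9], and log determinants play a similar role in Gaussian process prediction [10]. The new parts are the labelling rule, its one-step inequality (Lemma 3), and the bound on missed signals (Lemma 4).

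### References for Chapter I

1. Agrawala, A. K., "Learning with a Probabilistic Teacher," Tech. Rept. 611, Harvard University, 1970.
2. Nahi, N. E., "Optimal Recursive Estimation with Uncertain Observation," IEEE Trans. Inform. Theory, Vol. 15, 1969.
3. Chen, R., and Liu, J. S., "Mixture Kalman Filters," J. Roy. Statist. Soc. B, Vol. 62, 2000.
4. Zhang, J., You, K., and Xie, L., "Bayesian Filtering with Unknown Sensor Measurement Losses," arXiv:1801.07945.
5. Sinopoli, B., et al., "Kalman Filtering with Intermittent Observations," IEEE Trans. Automat. Control, Vol. 49, 2004.
6. Chen, S., Koehler, F., Moitra, A., and Yau, M., "Kalman Filtering with Adversarial Corruptions," Proc. STOC, 2022.
7. Smith, A. F. M., and Makov, U. E., "A Quasi-Bayes Sequential Procedure for Mixtures," J. Roy. Statist. Soc. B, Vol. 40, 1978.
8. Nakamura, T., "Corrected Score Function for Errors-in-Variables Models," Biometrika, Vol. 77, 1990.
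9. van der Hoeven, D., van Erven, T., and Kotłowski, W., "The Many Faces of Exponential Weights in Online Learning," Proc. COLT, 2018.
10. Seeger, M., Kakade, S., and Foster, D., "Information Consistency of Nonparametric Gaussian Process Methods," IEEE Trans. Inform. Theory, Vol. 54, 2008.

# CHAPTER II. THE CORRECTED LABELLING SCHEME

The scheme keeps one Gaussian density and treats each observation in two steps, labelling and updating. It has one parameter, a small absolute constant $\varepsilon\in(0,1)$.

Put $\sigma^2=\varepsilon p$, and multiply $z_k$ and $G_k$ by $\sigma$. In the new units,

$$z_k=H_ks_k+\sigma\xi_k .$$

We use these units in Sections II.1 and II.2 and in Appendix A. The reported prediction is converted back to the original units.

## II.1. Labelling

Let $N(\bar x_k,\bar P_k)$ be the density carried into stage $k$, starting from the prior of $x_1$. Put

$$\hat s_k=G_k\bar x_k,\qquad M_k=G_k\bar P_kG_k^T.$$

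The announced axes are eigenvectors of $M_k$.

Let $V_k$ be the largest eigenvalue of the *unconditional* covariance of $s_k$, and let $u_k^\circ$ be a unit eigenvector for it. Both are nonrandom. Write $z_k^\circ=u_k^\circ\cdot z_k$, and define $s_k^\circ$ and $\xi_k^\circ$ in the same way.

We call a pair $(k,i)$ a **cell**. Within a cell we drop the indices. Thus $z,s,\hat s,\xi$ are components along $u_{k,i}$, and $M$ is the corresponding eigenvalue of $M_k$. Put

$$U=1+M,\qquad \Theta=U+\sqrt U\,|\hat s|,\qquad \vartheta=\Theta^{1/8}/10 .$$

Each cell receives a label $\ell\in[0,1]$ and a weighted observation $b$.

**Settled cells ($M\le1$).** The label is fractional and the observation is corrected:

$$\ell(z)=\frac{z^2}{z^2+\Theta},\qquad b=z\,\ell(z)-\sigma^2\ell'(z)+\lambda z,\qquad \lambda=\frac{1-p}{p}\,E\,\ell(\sigma\zeta). \tag{2.1}$$

The last expectation is over a standard normal $\zeta$, with $\Theta$ fixed.

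**Unsettled cells ($M>1$).** The observation is accepted or rejected:

$$(\ell,b)=\begin{cases}(1,\ z)&\text{if }\max(|z|,|z^\circ|)>\vartheta,\\ (\sigma^2/\Theta,\ 0)&\text{otherwise.}\end{cases} \tag{2.2}$$

A rejection pulls the estimate weakly toward zero. This allows the filter to learn a signal that really is small.

## II.2. Updating

Put $W_k=\sum_i\ell_{k,i}u_{k,i}u_{k,i}^T$ and $b_k=\sum_ib_{k,i}u_{k,i}$. Multiply the current density by $\exp(b_k\cdot s_k-\tfrac12s_k^TW_ks_k)$ and normalize. The result is Gaussian, with mean and covariance

$$\hat x_k=\bar x_k+\bar P_kG_k^T(I+W_kM_k)^{-1}(b_k-W_k\hat s_k),$$

$$P_k=\bar P_k-\bar P_kG_k^T(I+W_kM_k)^{-1}W_kG_k\bar P_k .$$

Then propagate as in the Kalman filter:

$$\bar x_{k+1}=\Phi_k\hat x_k+Ew_k,\qquad \bar P_{k+1}=\Phi_kP_k\Phi_k^T+\operatorname{Cov}w_k.$$

The scheme stores one mean, one covariance and the unconditional state covariance. Beyond these recursions, a stage needs two eigendecompositions of order $m$ and at most $m$ values of the scalar function $\lambda$.

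## II.3. The Performance of the Scheme

**Theorem 1.** *There are absolute constants $\varepsilon$ and $K$ with the following property. For every system satisfying (A1)–(A3) with Bernoulli($p$) labels, and for all $d,m,n$ and $p\in(0,1]$, the corrected labelling scheme has*

$$\mathcal E\le\frac Kp\,\mathcal E^* . \tag{2.3}$$

*Also, in the original units,*

$$\sum_{k,i}E\min(e_{k,i}^2,\,1/p)\le\frac Kp\sum_kE\operatorname{tr}N_k . \tag{2.4}$$

The sum on the right of (2.4) is the total mean square prediction error of the teacher. By Lemma 1(b), the error level of the scheme is also within a factor $4K/p$ of that of the best unsupervised filter.

The proof is in Appendix A and has three parts.

1. On average, no filter can raise its log density at the true signal by more than the teacher does.
2. The labelling rule forces this log density to rise whenever the prediction is poor. Poor predictions therefore use up a limited budget.
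3. The rise is too small only when the filter is very uncertain and the signal happens to lie near zero. A comparison of determinants shows that this is rare.

## II.4. Summary

A single Gaussian density, updated with the labels (2.1) and (2.2), attains the supervised error level up to a factor $K/p$. No stability or observability condition is needed.

## Appendix A. Proof of Theorem 1

The letters $c,C$ denote positive absolute constants. The operator $E_k$ averages over $(H_k,\xi_k)$ only, with the signal and the earlier labels and noises fixed. The number $J$ keeps the value (1.2), so in the present units $J=\sum_kE\log\det(I+N_k/\sigma^2)$.

### A.1. The Information Budget

Let $\pi_0$ be the law of $(s_1,\dots,s_n)$, and define probability measures

$$\pi_k\propto\pi_{k-1}\exp\big(b_k\cdot s_k-\tfrac12s_k^TW_ks_k\big).$$

The $s_k$-marginal of $\pi_{k-1}$ is $N(\hat s_k,M_k)$. Since $W_k$ and $M_k$ are diagonal in the same axes, a Gaussian integration gives $2\log(d\pi_k/d\pi_{k-1})=\sum_ig_{k,i}$ at the true signal, where

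$$g=\log(1+\ell M)+\frac{\ell e^2+2e\eta-M\eta^2}{1+\ell M},\qquad e=s-\hat s,\quad \eta=b-\ell s. \tag{A.1}$$

If $b=\ell y$, this can be written as

$$g=\log(1+\ell M)+\frac{\ell(y-\hat s)^2}{1+\ell M}-\ell(y-s)^2. \tag{A.2}$$

These variables are integrable, because $\ell\le1$, $|b|\le C|z|$, and all covariances are bounded by the unconditional ones.

**Lemma 2.** $\sum_{k,i}Eg_{k,i}\le pJ$.

*Proof.* Let $\pi^*$ be the conditional law of the signal given all observations and labels. Relative entropy is nonnegative, so

$$E\log\frac{d\pi_n}{d\pi_0}\le E\log\frac{d\pi^*}{d\pi_0}.$$

The law $\pi^*$ results from the same construction with $\ell=H_k/\sigma^2$ and $y=z$. For it, the last two terms of (A.2) have equal expectations. Twice the right side is therefore $\sum_kE[H_k\log\det(I+N_k/\sigma^2)]$. This equals $pJ$, since $H_k$ is independent of $N_k$. ∎

### A.2. The Gain from One Observation

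For a cell put

$$t=|e|/\sqrt U,\qquad \psi=\min(M,1)+\min(t,t^2).$$

Every cell satisfies

$$|s|\le|\hat s|+|e|\le\Theta(1+t). \tag{A.3}$$

Call an unsettled cell **faint** if $\max(|s|,|s^\circ|)\le2\vartheta$, and **clear** otherwise. In a faint cell $s^2\le\Theta/25$, so $|\Theta-U(1+t)|\le\sqrt U|s|\le\Theta/5$. Hence

$$\Theta/2\le U(1+t)\le2\Theta\qquad\text{in a faint cell.} \tag{A.4}$$

In an unsettled cell $1<M\le V$. If it is faint and $t\le V$, then (A.4) gives $\Theta\le8V^2$. Hence

$$|s^\circ|\le2\vartheta\le V^{1/4}\qquad\text{in a faint cell with }t\le V. \tag{A.5}$$

**Lemma 3.** *If $\varepsilon$ is a sufficiently small absolute constant, every cell satisfies*

$$E_kg\ge c\,p\,\psi, \tag{A.6}$$

*and every clear cell satisfies*

$$E_kg\ge p\big(\log U-\tfrac14+\tfrac14t^2\big). \tag{A.7}$$

*Proof.* Within this proof the constants do not depend on $\varepsilon$. We fix $\varepsilon$ at the end and absorb it into the constant of (A.6).

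*Settled cells.* Write $b=z\ell+r$, where $r=\lambda z-\sigma^2\ell'$. Since $\lambda\le\varepsilon/\Theta$ and $|\ell'|\le2|z|/\Theta$, we have $|r|\le3\varepsilon|z|/\Theta$. Also

$$\eta=\ell\sigma\xi-(1-H)\ell s+r .$$

Given $H=1$, Gaussian integration by parts shows that $\ell\sigma\xi$ and $\sigma^2\ell'$ have the same mean, so $\eta$ has mean $\lambda s$. Given $H=0$, the odd terms have mean zero, so $\eta$ has mean $-sE\ell(\sigma\zeta)$. The choice of $\lambda$ gives

$$E_k\eta=0\quad\text{for every }s.$$

Put $\Gamma=p\,\ell(s)+\sigma^2/\Theta$. The label is increasing and concave in $z^2$, so

$$\ell(z)\le2H\ell(s)+2\sigma^2\xi^2/\Theta.$$

On the event $\{|\xi|\ge1,\ \xi s\ge0\}$ we have $\ell(z)\ge\max(H\ell(s),\sigma^2/(2\Theta))$. Therefore $c\Gamma\le E_k\ell\le2\Gamma$.

By (A.3),

$$s^2/\Theta^2\le(1+t)^2\min(1,s^2/\Theta)\le2(1+t)^2\ell(s).$$

Using $t\le|e|$, we obtain

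$$E_k\eta^2\le3\Big[\sigma^2E_k(\ell\xi^2)+\frac{3\sigma^4s^2}{\Theta^2}+\frac{9\varepsilon^2(ps^2+\sigma^2)}{\Theta^2}\Big]\le C\varepsilon\Gamma(1+|e|)^2 .$$

Let $\kappa=\ell/(1+\ell M)$. Then $\ell/2\le\kappa\le\ell$, $\log(1+\ell M)\ge\kappa M$, and $(1+\ell M)^{-1}=1-\kappa M$. From (A.1), $E_k\eta=0$ and the Cauchy–Schwarz inequality,

$$E_kg\ge\tfrac12(M+e^2)E_k\ell-2|e|M\sqrt{E_k\ell\;E_k\eta^2}-ME_k\eta^2\ge(c-C\sqrt\varepsilon)\,\Gamma(M+e^2).$$

Finally, $\Theta\le2+2t+\sqrt2|s|$, so

$$\Gamma\ge\varepsilon p\,\frac{s^2+1}{s^2+\Theta}\ge\frac{\varepsilon p}{4(1+t)} .$$

Since $(M+t^2)/(1+t)\ge\psi/4$, (A.6) follows.

*Unsettled cells.* Let $\mathcal N=\{\sigma\max(|\xi|,|\xi^\circ|)>\vartheta\}$. Markov's inequality with the sixteenth power gives

$$E_k[(1+\xi^2)1_{\mathcal N}]\le C\sigma^4/\Theta^2 . \tag{A.8}$$

We evaluate (A.2) for the three possible outcomes.

(i) *Acceptance with $H=0$.* This requires $\mathcal N$, and then $g\ge-2\sigma^2\xi^2-2s^2$. Its contribution to $E_kg$ is at least $-C\sigma^4(1+s^2/\Theta^2)$.

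(ii) *Acceptance with $H=1$.* Here

$$g=\log U+(e+\sigma\xi)^2/U-\sigma^2\xi^2\ge\log U+\tfrac12t^2-2\sigma^2\xi^2 .$$

(iii) *Rejection.* With $\ell_0=\sigma^2/\Theta$, the gain is

$$g_0=\log(1+\ell_0M)+\frac{\ell_0\hat s^2}{1+\ell_0M}-\ell_0s^2 .$$

Suppose the cell is clear. Then (ii) occurs whenever $H=1$ and $\mathcal N$ fails. Also

$$-g_0\le\ell_0(2|\hat s||e|+e^2)+\ell_0^2M\hat s^2\le\sigma^2(2t+t^2)+\sigma^4 .$$

Add the three outcomes, using (A.3), (A.8) and $\log U\le\Theta^2$. This gives

$$E_kg\ge p\big[\log U+\tfrac12t^2-C\varepsilon(1+t^2)\big].$$

For small $\varepsilon$ this is (A.7). It implies (A.6), because $\log U\ge\log2$.

Suppose the cell is faint. Since $M>1$, we have

$$\Theta\le3(M+\hat s^2),\qquad \Theta^2\le4U(M+\hat s^2).$$

The first inequality gives $s^2\le(M+\hat s^2)/4$. With $\ell_0M\le1$ and (A.4),

$$g_0\ge\tfrac14\ell_0(M+\hat s^2)\ge\frac{\sigma^2\Theta}{16U}\ge\frac{\sigma^2(1+t)}{32}.$$

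In outcome (ii), use $\log U+t^2/2\ge(1+t)/4$ and $2\sigma^2\xi^2\le\frac18+8\sigma^4\xi^4$. These give $g\ge(1+t)/8-8\sigma^4\xi^4$. For small $\varepsilon$, outcome (i) has probability at most $1/2$. Hence

$$E_kg\ge\sigma^2(1+t)/64-C\sigma^4\ge\varepsilon p(1+t)/128 ,$$

which proves (A.6). ∎

From now on $\varepsilon$ is fixed. Lemmas 2 and 3 give

$$\sum_{k,i}E\psi_{k,i}\le CJ. \tag{A.9}$$

### A.3. Faint Cells with Large Variance Are Rare

Define the events

$$B_k=\{|s_k^\circ|\le V_k^{1/4}\},\qquad \tilde B_k=\{|s_k^\circ+\sigma\xi_k^\circ|\le V_k^{1/4}\}.$$

Both are independent of all the labels. The variables involved are Gaussian with variance at least $V_k$, so for $V_k\ge1$,

$$P(B_k),\ P(\tilde B_k)\le V_k^{-1/4}. \tag{A.10}$$

This would bound the number of faint cells in terms of $nm$. We need a bound in terms of $J$, which may be much smaller.

For positive semidefinite matrices put $f(W,M)=\log\det(I+WM)$. This function is increasing in each argument. Its gradient in $W$ is $(M^{-1}+W)^{-1}$, understood by continuity for singular $M$. The gradient increases with $M$ and decreases with $W$. Integrating it gives, for $W\preceq W'$ and $M'\preceq M$,

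$$f(W',M')-f(W,M')\le f(W',M)-f(W,M), \tag{A.11}$$

$$f(W',M)-f(W,M)\le f(W'-W,M). \tag{A.12}$$

Let $\Sigma$ be the covariance of $\pi_0$. For a sequence $\mathbf A=(A_1,\dots,A_n)$ of positive semidefinite weights, let $M_k(\mathbf A)$ be the $k$th diagonal block of

$$\big(\Sigma^{-1}+\operatorname{diag}(A_1,\dots,A_{k-1},0,\dots,0)\big)^{-1}.$$

This matrix decreases as the weights increase, and $M_k(\mathbf A/a)\preceq aM_k(\mathbf A)$ for $a\ge1$. Computing a Gaussian normalizing constant one stage at a time gives

$$\sum_kf(A_k,M_k(\mathbf A))=f(\operatorname{diag}\mathbf A,\Sigma), \tag{A.13}$$

which increases with the weights. The weights $W_k$ produce $M_k$, and the weights $H_kI/\sigma^2$ produce $N_k$.

**Lemma 4.** *For every $a\ge2$,*

$$\sum_{k,i}P\big((k,i)\text{ is faint and }M_{k,i}\ge a\big)\le Ca^{-1/8}J .$$

*Proof.* **Step 1. Two reference filters.** Let $\mathcal K=\{k:V_k\ge a\}$, a nonrandom set. Put

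$$A_k=H_k1_{\{k\in\mathcal K\}}I,\qquad R_k=M_k(\mathbf A).$$

The matrix $R_k$ depends only on $H_1,\dots,H_{k-1}$. Compare (A.13) for $\mathbf A$ with (A.13) for the teacher, take expectations, and divide by $p$. This gives

$$\sum_{k\in\mathcal K}Ef(I,R_k)\le J. \tag{A.14}$$

Define $W_k'$ as follows. If $k\in\mathcal K$ and $H_k=1$, raise every eigenvalue of $W_k$ that is below $1/a$ to $1/a$. Otherwise put $W_k'=W_k$. Let $M_k'=M_k(\mathbf W')$. Then

$$M_k'\preceq M_k,\qquad M_k'\preceq aR_k .$$

Put $\Delta_k=f(W_k',M_k')-f(W_k,M_k')$. Monotonicity in (A.13) gives, on every sample path,

$$\sum_k\big[f(W_k,M_k)-f(W_k,M_k')\big]\le\sum_k\Delta_k . \tag{A.15}$$

**Step 2. The right side of (A.15).** The term $\Delta_k$ vanishes unless $k\in\mathcal K$ and $H_k=1$.

On $\tilde B_k$, (A.12) gives $\Delta_k\le f(I/a,M_k')\le f(I,R_k)$. The objects $H_k$, $\tilde B_k$ and $R_k$ are independent. By (A.10) and (A.14), these terms have total expectation at most $pa^{-1/4}J$.

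Off $\tilde B_k$, use (A.11) to replace $M_k'$ by $M_k$. The resulting bound is a sum over cells. A settled cell contributes at most $M/a\le\psi/a$. An accepted cell contributes nothing. A rejected cell contributes at most $\log(1+V)\le\sqrt V$.

A rejection here requires $\vartheta\ge|z^\circ|>V^{1/4}$, so $\Theta>V^2$. There are two cases.

- If the cell is faint, (A.5) forces $t>V$. Its contribution is then at most $V^{-1/2}\psi$.
- If the cell is clear, rejection with $H=1$ requires $\mathcal N$. When $\Theta>V^2$, this has conditional probability at most $CV^{-4}$ by (A.8). Also $\psi\ge1$.

Including the factor $p$ for $H_k=1$, each cell has conditional expected contribution at most $Cpa^{-1/2}\psi$. By (A.9),

$$\sum_kE\Delta_k\le Cpa^{-1/4}J. \tag{A.16}$$

**Step 3. The left side of (A.15).** Let $D_k$ be diagonal in the axes of $M_k$, with entries $1_{\{M_{k,i}\ge a\}}/\Theta_{k,i}$. It vanishes for $k\notin\mathcal K$. By (2.2) and the definition of $\Theta$,

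$$\sigma^2D_k\preceq W_k,\qquad D_k\preceq I/a,\qquad D_k^{1/2}M_kD_k^{1/2}\preceq I .$$

By (A.11) and the concavity of $\log\det$,

$$f(W_k,M_k)-f(W_k,M_k')\ge f(\sigma^2D_k,M_k)-f(\sigma^2D_k,M_k')\ge\tfrac12\sigma^2\operatorname{tr}D_k(M_k-M_k')\ge0 .$$

Since $\sigma^2=\varepsilon p$, (A.15) and (A.16) give

$$\sum_kE\operatorname{tr}D_k(M_k-M_k')\le Ca^{-1/4}J .$$

The eigenvalues of $D_kM_k'$ lie in $[0,1]$, so $\operatorname{tr}D_kM_k'\le2f(D_k,M_k')\le2f(I,R_k)$. The event $B_k$ is independent of $R_k$. Using (A.10) and (A.14) again,

$$\sum_kE\big[1_{B_k}\operatorname{tr}D_kM_k\big]\le Ca^{-1/4}J. \tag{A.17}$$

**Step 4. Counting.** Take a faint cell with $M\ge a$ and $t\le a^{1/8}$. By (A.5), $B_k$ occurs. By (A.4), the cell contributes

$$M/\Theta\ge\frac1{4(1+t)}\ge\tfrac18a^{-1/8}$$

to the trace in (A.17). The expected number of such cells is therefore at most $Ca^{-1/8}J$. By (A.9), the same bound holds for the expected number of cells with $t>a^{1/8}$. ∎

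### A.4. Completion of the Proof

Put $L=\log(1+e^2)$ and $\Lambda=\sum_{k,i}EL_{k,i}$. We shall use

$$L\le\log U+\log(1+t^2),\qquad \log(1+t^2)\le\min(t,t^2).$$

*An additive bound.* Every cell satisfies

$$L\le E_kg/p+C+1_{B_k}1_{\{V_k>1\}}\log(1+V_k).$$

For a clear cell this follows from (A.7). For the other cells, $\log U$ is bounded by $\log2$ if the cell is settled, by $\log(1+t)$ if it is faint with $t>V$, and by the last term if it is faint with $t\le V$. The last case uses (A.5). The logarithms in $t$ total at most $c\psi+C$, with $c$ as in (A.6).

Sum over the cells, using Lemma 2 and (A.10):

$$\Lambda\le J+Cnm. \tag{A.18}$$

*A multiplicative bound.* Lemma 3 also gives

$$L\le CE_kg/p+1_{\{\text{faint}\}}\log U .$$

Here $\log U\le\log3+\int_2^\infty1_{\{M\ge a\}}\,da/a$. Every faint cell has $\psi\ge1$. Hence Lemma 2, (A.9) and Lemma 4 give

$$\Lambda\le CJ+CJ\int_2^\infty a^{-9/8}\,da\le CJ. \tag{A.19}$$

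Put $j=J/(nm)$, so that $\mathcal E^*=e^j-1$. Use (A.19) when $j\le1$ and (A.18) when $j>1$. In both cases

$$\exp(\Lambda/nm)-1\le C\mathcal E^*.$$

Returning to the original units multiplies the squared errors by $1/(\varepsilon p)$. Lemma 1(a) now gives (2.3).

In the original units, $L=\log(1+\varepsilon pe^2)\ge\frac12\varepsilon p\min(e^2,1/p)$ and $J\le\sum_kE\operatorname{tr}N_k$. Thus (A.19) gives (2.4). ∎

# CHAPTER III. THE LIMITS OF FILTERING WITHOUT A TEACHER

We return to the original units. For a given law of the labels, define

$$\rho=\sup\ \inf\ \mathcal E/\mathcal E^* .$$

The supremum is over all systems and horizons with $\mathcal E^*>0$. The infimum is over all unsupervised filters, with no limit on computation.

**Theorem 2.**

*(a) For Bernoulli($p$) labels, $1/p\le\rho\le K/p$.*

*(b) For an arbitrary law of $H$ on the real line, $\rho$ is finite if and only if $H$ takes at most one nonzero value.*

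**Theorem 3.** *For Bernoulli($p$) labels, the ratio $\mathcal E/\mathcal E^*$ is unbounded over scalar systems for*

*(a) the probabilistic teacher of [1], if $0<p\le1/2$;*

*(b) the best linear filter of [2], if $0<p<1$.*

Two examples, each with a constant scalar state, supply all the lower bounds.

## III.1. Example E-1: A Weak Signal

Let $x\sim N(0,1)$, $s_k=\delta x$ and $n=\lfloor T/\delta^2\rfloor$. We let $\delta\to0$ with $T$ fixed. Since $N_k=\delta^2/(1+\delta^2\sum_{j<k}H_j)$,

$$n\mathcal E^*\to\int_0^T\frac{d\tau}{1+p\tau}=\frac{\log(1+pT)}p . \tag{3.1}$$

*Proof of Theorem 2(a).* The upper bound is Theorem 1.

Let $i(s)$ be the Fisher information about $s$ in one observation. It satisfies $i(s)\le p$, and $i(s)\to p^2$ as $s\to0$. The van Trees inequality [11] bounds the Bayes mean square error below by the reciprocal of the sum of the prior information and the expected data information. Thus any estimate $\tilde x_k$ based on $k-1$ observations has

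$$E(x-\tilde x_k)^2\ge\frac1{1+(k-1)\delta^2E\,i(\delta x)} .$$

Take $\tilde x_k$ to be $\hat s_k/\delta$, clipped to $[-\delta^{-1/2},\delta^{-1/2}]$. When $|x|\le\delta^{-1/2}$,

$$\log(1+e_k^2)\ge\frac{\delta^2(x-\tilde x_k)^2}{1+4\delta}.$$

On the complementary event $(x-\tilde x_k)^2\le4x^2$, which contributes $o(1)$ to the mean square error. Hence, uniformly over filters,

$$n\mathcal E\ge\sum_kE\log(1+e_k^2)\ge\frac{\log(1+p^2T)}{p^2}-o(1).$$

Divide by (3.1) and let $T\to\infty$. ∎

*Proof of Theorem 3(a).* Let the density held by the probabilistic teacher be $N(\hat x,1/A)$. It draws a label $\ell\in\{0,1\}$. The odds of $\ell=1$ are $p/(1-p)$ times the ratio of the $N(\delta\hat x,1+\delta^2/A)$ and $N(0,1)$ densities at $z$. Therefore

$$P(\ell=1\mid z)=p+p(1-p)\delta\hat xz+O(\delta^2(1+z^2)).$$

The update is

$$A^+=A+\delta^2\ell,\qquad \hat x^+=\hat x+\frac{\ell\delta(z-\delta\hat x)}{A+\delta^2} .$$

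Condition on $(x,\hat x,A)$. Locally uniformly in these variables:

- the increment of $\hat x$ has mean $\delta^2p^2(x-\hat x)/A+O(\delta^3)$;
- its second moment is $\delta^2p/A^2+O(\delta^3)$, and its third absolute moment is $O(\delta^3)$;
- the increment of $A$ is at most $\delta^2$ and has mean $p\delta^2+O(\delta^3)$.

We use the diffusion approximation theorem [12, Ch. 7, Cor. 4.2]. It gives weak convergence of Markov chains when their rescaled drifts and covariances converge locally uniformly to continuous limits, the rates of jumps exceeding any fixed size vanish locally uniformly, and the limiting martingale problem is well posed. The estimates above verify the first two conditions. In the time $\tau=k\delta^2$, the limit is $A=1+p\tau$ together with the well posed linear equation

$$dX=-\frac{p^2X}{A}\,d\tau+\frac{\sqrt p}{A}\,dB,\qquad X=x-\hat x,\quad X(0)\sim N(0,1),$$

where $B$ is a Brownian motion. The second moment $\mu=EX^2$ satisfies

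$$\frac{d\mu}{dA}=-\frac{2p\mu}A+\frac1{A^2}.$$

For $p\le1/2$ this gives $d(A\mu)/dA\ge1/A$, so $\mu\ge(1+\log A)/A$. By Fatou's lemma and (3.1),

$$\liminf_{\delta\to0}\ \mathcal E/\mathcal E^*\ge1+\tfrac12\log(1+pT),$$

which is unbounded in $T$. ∎

The supervised mean square error of the state in this example tends to $1/A$. The factor of two therefore also fails as a uniform bound on ordinary mean square error, even at $p=1/2$. The mechanism is a known one: recursive procedures scaled by the complete-data information slow down when half or more of that information is missing [13].

## III.2. Example E-2: A Strong Signal

Let $x\sim N(0,1)$ and $s_k=\sqrt S\,x$, with $n$ fixed and $S\to\infty$. By Lemma 1(b), at every stage

$$E\log(1+e_k^2)-E\log(1+N_k)\ge-\log4 .$$

To prove that $\mathcal E/\mathcal E^*\to\infty$, it suffices to make this difference tend to infinity at one stage.

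*Proof of Theorem 2(b).* If $H=0$ almost surely, the labels carry no information and $\rho\le1$. If $H$ has exactly one nonzero value $h$, apply Theorem 1 to the signal $hs_k$. By Lemma 1(a), this change of scale alters the error levels by bounded factors.

Now suppose that $H$ is not constant on the event $\{H\ne0\}$. Take $n=2$ and put $p_0=P(H=0)$. Since $N_2=S/(1+H_1^2S)$, dominated convergence gives

$$E\log(1+N_2)=(p_0+o(1))\log S.$$

Fix $\xi_1$ and the random numbers of the filter. Its second prediction then has the form $\sqrt S\,F(H_1x)$ for some function $F$. The event $\{H_1=0\}$ contributes at least $p_0\log(1+S/4)$, as in Lemma 1(b).

On $\{H_1\ne0\}$, the conditional law of $H_1$ given $H_1x$ is equivalent to its law on that event, because the Gaussian density is positive everywhere. So $x$ is not determined by $H_1x$. Two conditionally independent copies of $x$ therefore differ by more than some $2\delta_0>0$ with positive probability. When they do, one of them is more than $\delta_0$ from $F(H_1x)$. Hence there is a $\beta>0$, independent of $F$, such that

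$$P\big(H_1\ne0,\ |x-F(H_1x)|>\delta_0\big)\ge\beta .$$

Every filter thus has $E\log(1+e_2^2)\ge(p_0+\beta)\log S-O(1)$. ∎

*Proof of Theorem 3(b).* Take $n=3$. The best linear prediction is

$$\hat s_3=\frac{pS\,(z_1+z_2)}{1+pS+p^2S}.$$

Therefore

$$\frac{e_3}{\sqrt S}\to x\Big(1-\frac{H_1+H_2}{1+p}\Big),$$

and the limit is almost surely nonzero. By Fatou's lemma, $E\log(1+e_3^2)\ge(1-o(1))\log S$. The supervised term is only $(1-p)^2\log S+O(1)$. ∎

## III.3. Summary

The order $1/p$ in Theorem 1 is the best possible. Multipliers with at most one nonzero value are the only ones that admit a finite factor. The linear filter fails on strong signals, and for $p\le1/2$ the probabilistic teacher fails on weak ones.

### References for Chapter III

11. Gill, R. D., and Levit, B. Y., "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," Bernoulli, Vol. 1, 1995.
12. Ethier, S. N., and Kurtz, T. G., *Markov Processes: Characterization and Convergence*, Wiley, 1986.
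13. Titterington, D. M., "Recursive Parameter Estimation Using Incomplete Data," J. Roy. Statist. Soc. B, Vol. 46, 1984.

# CHAPTER IV. CONCLUDING REMARKS AND SUGGESTIONS FOR FUTURE WORK

For uncertain observations of a Gauss Markov signal, the worst-case cost of having no teacher is a factor of order $1/p$ in the error level. A single Gaussian density attains this order. Keeping all the hypotheses can improve the worst-case guarantee by at most an absolute constant.

## IV.1. Suggestions for Further Work

1. **Other error measures.** Theorem 1 concerns prediction of the signal, averaged over time, with logarithmic or clipped loss. It does not bound the unclipped mean square error of the state at each stage. The best factor for that criterion remains open.

2. **The exact factor.** We have not optimized $K$, and our estimates make it large. Is $\rho$ equal to $1/p$? At $p=1/2$ this would be a factor of two.

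3. **Feedback.** The bound (A.10) uses the unconditional Gaussian law of the signal. A controller can hold the signal near zero, so systems with feedback need another argument.

4. **Correlated labels.** The correction in (2.1) uses the independence of the labels. It would be useful to have a version for losses that occur in bursts.
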